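# The Conservative Inference Rule on Arbitrary Spaces and the Exact Limits of Its Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

The conservative inference rule of Zaffalon and Miranda updates beliefs when one part of the data is coarsened at random and the other by an unknown process. Its derivation requires strong independence and finitely many facts and observations. We derive the rule on arbitrary spaces, with epistemic irrelevance in place of strong independence. This covers continuous data, where observations have probability zero. On infinite spaces the rule can incur a sure loss, even if the initial beliefs are conglomerable in every partition of the facts. We compute the worst loss exactly. It is a combinatorial quantity attached to the random part of the coarsening, and it vanishes for missing values among finitely many variables. Finally, we classify the processes on finite spaces whose updating reduces to conditioning on sets of facts. Under epistemic irrelevance, the conservative inference rule is the only rule that arises in this way.

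## 1. Introduction

Suppose that we wish to learn about a *target* $Z$ from a *fact* $Y$, but receive only an *observation* $W$ that confines $Y$ to a set. The mechanism that turns $Y$ into $W$ is the *incompleteness process* (IP).

For a concrete case, let $Z$ be a disease and $Y$ a vector of three real measurements. The patient declines to report the first, the second equals $0.9$, and the third is lost through a laboratory fault. The fault may be treated as *coarsening at random* (CAR; Gill, van der Laan, & Robins, 1997), and then ignored. The refusal may depend on the value withheld, and ignoring it can mislead us (Grünwald & Halpern, 2003). For an unknown process of this kind, De Cooman and Zaffalon (2004) derived the *conservative updating rule* (CUR), which takes the worst case over all completions.

Zaffalon and Miranda (2009, Theorem 1), following Zaffalon (2005), combined the two treatments in the *conservative inference rule* (CIR). Their theorem does not reach our example, because it needs finitely many facts and observations. It also relies on strong independence, which is hard to interpret behaviourally. They ask what happens under weaker independence, whether their results extend to infinite spaces, and whether other processes allow $W$ to be eliminated from the updating formula (their Sections 7.2 and 8).

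We address the three questions.

- **Derivation.** CIR follows on arbitrary spaces from epistemic irrelevance and a conglomerability condition that is automatic in the finite case (Theorem 1). The earlier theorem is a special case.
- **Coherence.** Every CAR process has a combinatorial *defect* $\delta\in[0,1]$. Over all beliefs that are conglomerable in every partition of the facts, the largest sure loss of CIR on a gamble of range one is exactly $\delta$ (Theorem 2).
- **Uniqueness.** On finite spaces we determine all processes for which $W$ can be eliminated. Under epistemic irrelevance they yield only CIR. Under strong independence they yield one further family of rules (Theorem 3).

The paper has two parts. Sections 2–5 introduce the setting, define the rule and illustrate its use. Sections 6 and 7 give its foundations. The more technical proofs are in the appendices.

## 2. Coherent Lower Previsions and Belief Cones

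We follow Walley (1991). A *gamble* is a bounded real function, and $\mathbb I_A$ is the indicator of $A$. A *coherent lower prevision* $\underline P$ is a lower envelope of linear previsions, that is, of finitely additive expectations. Its conjugate is $\overline P(f):=-\underline P(-f)$. To condition on events of probability zero, we work with the gambles that a subject accepts.

**Definition 1** *A* belief cone *is a convex cone $\mathcal C$ of gambles that contains all non-negative gambles and does not contain $-1$. It induces*
$$\underline P_{\mathcal C}(f|A):=\sup\{\mu:\mathbb I_A(f-\mu)\in\mathcal C\}.\tag{1}$$
*The event $A$ is* negligible *if $-\mathbb I_A\in\mathcal C$.*

A gamble that dominates an element of $\mathcal C$ is in $\mathcal C$, so every $\mu<\underline P_{\mathcal C}(f|A)$ belongs to the set in (1). If $A$ is negligible, (1) equals $+\infty$. Otherwise it defines a coherent lower prevision concentrated on $A$. We omit $A$ when it is the whole space.

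The belief cones that are *closed* in the supremum norm are the sets $\{f:\underline P(f)\ge0\}$ with $\underline P$ coherent. For them, negligible means of upper probability zero, and (1) is the *regular extension*
$$\inf\{P(f|A):P\ge\underline P,\ P(A)>0\}.$$
In other cones, events of upper probability zero need not be negligible.

**Definition 2** *A belief cone $\mathcal C$ is* conglomerable *in a partition $\mathcal B$ if it contains every gamble $f$ such that $\mathbb I_Bf\in\mathcal C$ for all $B\in\mathcal B$. It is* $V$-conglomerable *if this holds for the partition by the values of the variable $V$.*

This is the usual notion for sets of gambles (Walley, 1991, Appendix F; Miranda, Zaffalon, & De Cooman, 2012). It always holds for finite partitions.

## 3. The Setting

### 3.1 The Domain

Write $Y=(\bar Y,\hat Y)$ and $W=(\bar W,\hat W)$. The spaces $\mathcal Z$, $\mathcal Y=\bar{\mathcal Y}\times\hat{\mathcal Y}$ and $\mathcal W=\bar{\mathcal W}\times\hat{\mathcal W}$ are arbitrary nonempty sets. We identify their elements and subsets with the corresponding events.

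*Domain beliefs* are a belief cone $\mathcal C$ on $\mathcal Z\times\mathcal Y$, and $\underline P_1:=\underline P_{\mathcal C}$. They are *fully conglomerable on $\mathcal Y$* if they are conglomerable in every partition of $\mathcal Y$.

### 3.2 The Two Incompleteness Processes

The *unknown IP* turns $\bar y$ into an element of a set $\Gamma(\bar y)\subseteq\bar{\mathcal W}$. The *CAR IP* turns $\hat y$ into an element of $\Gamma(\hat y)\subseteq\hat{\mathcal W}$. Put
$$\{\bar w\}^*:=\{\bar y:\bar w\in\Gamma(\bar y)\},\qquad\{\bar w\}_*:=\{\bar y:\Gamma(\bar y)=\{\bar w\}\}.$$
Define $\{\hat w\}^*$ likewise, and let $\{w\}^*:=\{\bar w\}^*\times\{\hat w\}^*$. We always assume:

**(A1)** The sets $\Gamma(\bar y)$, $\Gamma(\hat y)$, $\{\bar w\}^*$ and $\{\hat w\}^*$ are nonempty.

**(A2)** There are weights $\alpha_{\hat w}>0$ with $\sum_{\hat w\in\Gamma(\hat y)}\alpha_{\hat w}=1$ for every $\hat y$.

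The two processes are modelled by
$$\underline P_2(f|\bar y):=\inf_{\bar w\in\Gamma(\bar y)}f(\bar w),\qquad P_3(f|\hat y):=\sum_{\hat w\in\Gamma(\hat y)}\alpha_{\hat w}f(\hat w).$$
Three further assumptions are used only where stated.

**(A3)** $\{\bar w\}_*=\emptyset$ for every $\bar w$.

**(D1)** $\mathcal C$ is $\bar Y$-conglomerable.

**(D2)** No set $\{w\}^*$ is negligible.

All five hold in the setting of Zaffalon and Miranda (2009).

### 3.3 The Defect of the CAR Process

Two elements of $\hat{\mathcal W}$ are *adjacent* if some $\hat y$ can produce both. For $U\subseteq\hat{\mathcal W}$, let $U^*:=\bigcup_{\hat w\in U}\{\hat w\}^*$. A family $(U_k)$ of any cardinality is *separated* if the sets $U_k^*$ are pairwise disjoint.

**Definition 3** *The* decomposable *sets form the smallest class of subsets of $\hat{\mathcal W}$ that contains the finite sets and is closed under finite unions and under unions of separated families. The* defect *of the CAR IP is*
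$$\delta:=\inf_{U\text{ decomposable}}\ \sup_{\hat y}\ P_3(\hat{\mathcal W}\setminus U\,|\,\hat y).$$

Subsets of decomposable sets are decomposable, because the sets with this property form a class with the same closure properties. By the same kind of induction, no decomposable set contains infinitely many pairwise adjacent observations. If $\inf\alpha_{\hat w}>0$, then $\delta=0$ exactly when $\hat{\mathcal W}$ is decomposable.

Suppose, for instance, that the CAR IP deletes coordinates from a vector of fixed finite length. The observations with a given pattern of missing coordinates form a separated family of singletons. There are finitely many patterns, so $\hat{\mathcal W}$ is decomposable, whatever the ranges of the coordinates.

## 4. The Rule on Arbitrary Spaces

**Definition 4 (Conservative inference rule)** *For a gamble $g$ on $\mathcal Z\times\mathcal Y$ and $w\in\mathcal W$, let*
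$$\underline R(g|w):=\inf_{\bar y\in\{\bar w\}^*}\underline P_1(g\,|\,\bar y,\{\hat w\}^*).\tag{CIR}$$

For a gamble $f$ that also depends on $W$, put $\underline R(f|w):=\underline R(f(\cdot,w)|w)$. Negligible completions contribute $+\infty$ and drop out. Under (D1) and (D2) at least one completion remains.

### 4.1 Comparison with the Finite Rule

If $\mathcal Y$ and $\mathcal W$ are finite and $\mathcal C$ is closed, this is the rule of Zaffalon and Miranda. They derive it from one joint model, the strong product. We derive it from every model between the strong product and the least model satisfying epistemic irrelevance. These two can differ even on finite spaces (Remark 1), so the result is stronger there too.

### 4.2 Originality

The closest other work is that of De Cooman and Zaffalon (2004). On finite spaces and without a CAR component, they give an updating formula that allows $\{\bar w\}_*\neq\emptyset$, and they derive CUR from an irrelevance assumption. Theorem 1(a) is a counterpart of that formula, and our condition (J3) adapts their assumption.

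Antonucci and Piatti (2009) use credal networks for more general observation processes. Mauá, de Campos, Benavoli, and Antonucci (2013) find other inferences on which strong and epistemic models agree. We know of no earlier classification like Theorem 3.

Schervish, Seidenfeld, and Kadane (1984) determined the extent of non-conglomerability of a fixed probability as the partition varies; see Berti, Miranda, and Rigo (2017) for a survey of the area. In Theorem 2 the process is fixed, and the beliefs vary among those that are already conglomerable. To our knowledge this result is new. Definition 3 is in the spirit of the decomposition complexity of Guentner, Tessera, and Yu (2012).

## 5. Applications

In this section, "CIR is coherent" means that it is jointly coherent with the models of the domain and of the two processes, in the sense of Section 7.4.

### 5.1 CIR for Continuous Data

Let $\mathcal Y$ be a finite product of non-degenerate intervals, with at least one coordinate in $\bar Y$. An observation lists some coordinates and their values. The unknown IP may use any pattern, and the CAR weights are Borel.

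Let $\mathcal Z$ be a standard Borel space with a $\sigma$-finite measure $\nu$. A *slice* is a subset of $\mathcal Z\times\mathcal Y$ obtained by fixing some, all or none of the coordinates of $Y$. It carries the product of $\nu$ and Lebesgue measure on the free coordinates. Let $p_\theta(z,y)>0$ be jointly Borel probability densities, indexed by a standard Borel space and integrable on every slice. In this setting only, gambles are taken to be universally measurable.

**Proposition 1** *There are domain beliefs satisfying (D1) and (D2) such that, for every slice $F$,*
$$\underline P_1(g|F)=\inf_\theta\frac{\int_Fg\,p_\theta}{\int_Fp_\theta}.$$
*The derivation in Theorem 1(b) holds for them, and CIR is coherent on the Borel gambles.*

**Example 1** Return to the patient. Let $Z\in\{0,1\}$ be uniform. Given $Z$, let the three measurements be independent on $[0,1]$, with density $1$ if $Z=0$ and $\frac12+y$ if $Z=1$. The completion $\bar y$ of the withheld measurement gives posterior odds $1.4(\frac12+\bar y)$. CIR therefore assigns the disease the probability interval $[7/17,21/31]$. Ignoring both gaps would give $7/12$. ◇

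### 5.2 CIR for Discrete Data

With countably additive beliefs on discrete facts, the CAR IP needs no restriction.

**Proposition 2** *Assume (A3) and (D2). Let $\mathcal C$ be closed, and let $\underline P_1$ be a lower envelope of linear previsions with $\sum_yP(y)=1$. Then (D1) holds and CIR is coherent.*

### 5.3 A CAR Process That Cannot Be Ignored

Two cards bear natural numbers $m<n$, and a fair coin decides which one we see. Thus $\hat Y=(m,n)$, $\Gamma(m,n)=\{m,n\}$, and all weights are $\frac12$. Any two observations are adjacent, so decomposable sets are finite and $\delta=1$. If instead both cards are shown with probability $1-t$, the defect is $t$.

Card puzzles of this type are classical (Littlewood, 1953), and their paradoxes are commonly attributed to non-conglomerable priors. Here the paradox survives full conglomerability.

**Proposition 3** *For the two-card process there is a coherent lower prevision $\underline P_1$, with $\mathcal Z=\mathbb N$, that gives every fact positive upper probability and whose closed cone is conglomerable in every partition of $\mathcal Z\times\mathcal Y$. Yet the event $Z=\hat W$ has lower probability at least $\frac12$ before the observation, and CIR gives it upper probability at most $\frac13$ after every observation.*

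## 6. Further Notions about Coherent Lower Previsions

### 6.1 Coherence

For a conditional lower prevision on a partition $\mathcal B$, put
$$G(f|B):=\mathbb I_B(f-\underline P(f|B)),\qquad G(f|\mathcal B):=\sum_{B\in\mathcal B}G(f|B).$$
The *support* of $f$ is $S(f):=\{B\in\mathcal B:\mathbb I_Bf\ne0\}$. An unconditional model has the partition with one cell.

**Definition 5 (Walley, 1991, Section 7.1.4)** *Separately coherent models $\underline P_j(\cdot|\mathcal B_j)$, $j=1,\dots,m$, on linear domains are* coherent *if the following holds. For all $f_j$ in their domains, every $j_0$, every $f_0$ in the domain of model $j_0$ and every $B_0\in\mathcal B_{j_0}$, some $B\in\{B_0\}\cup\bigcup_jS_j(f_j)$ satisfies*
$$\sup_B\Big[\sum_{j=1}^mG_j(f_j|\mathcal B_j)-G_{j_0}(f_0|B_0)\Big]\ge0.$$

A coherent $\underline P$ and a separately coherent $\underline P(\cdot|\mathcal B)$, both defined on all gambles, are coherent if and only if
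$$\underline P(G(f|\mathcal B))\ge0\quad\text{and}\quad\underline P(G(f|B))=0\qquad\text{for all }f\text{ and }B\tag{2}$$
(Walley, 1991, Theorem 6.5.3).

### 6.2 Products of Several Processes

The following notions are needed only for Theorem 3. Let all spaces be finite, with $Y=(Y_1,\dots,Y_k)$ and $W=(W_1,\dots,W_k)$. The $i$-th process is given by arbitrary nonempty closed convex sets $\mathcal K_i(y_i)$ of mass functions for $W_i$. A coherent lower prevision $\underline Q$ on $(Z,Y,W)$ is an *independent product* if:

**(Q1)** Its marginal on $(Z,Y)$ dominates $\underline P_1$.

**(Q2)** Under every linear $Q\ge\underline Q$, the conditional mass function of $W_i$ given all other variables lies in $\mathcal K_i(y_i)$ wherever it is defined.

**(Q3)** If $f$ does not depend on $W_i$ and $\underline Q(\mathbb I_{y_i}f)\ge0$, then $\underline Q(\mathbb I_{y_i}\mathbb I_{w_i}f)\ge0$ for every $w_i$.

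These conditions are preserved by lower envelopes. The *strong product* is the lower envelope of the mass functions $P(z,y)\prod_i\kappa_i(w_i|y_i)$, with $P\ge\underline P_1$ and $\kappa_i(\cdot|y_i)\in\mathcal K_i(y_i)$. It satisfies (Q1)–(Q3), since each of these mass functions does. Hence there is a least independent product, which we call the *epistemic product*.

## 7. Derivation of the Rule

### 7.1 Modelling Beliefs

We return to Section 3. A *selection* is a map $\gamma:\bar{\mathcal Y}\to\bar{\mathcal W}$ with $\gamma(\bar y)\in\Gamma(\bar y)$ for all $\bar y$. For a gamble $f$ on $(Z,Y,W)$, define
$$T_\gamma f(z,y):=\sum_{\hat w\in\Gamma(\hat y)}\alpha_{\hat w}f(z,y,\gamma(\bar y),\hat w).$$
The operator $T_\gamma$ is linear and positive, fixes constants, and commutes with multiplication by gambles on $(Z,Y)$. The *strong product* is the belief cone
$$\mathcal S:=\{f:T_\gamma f\in\mathcal C\text{ for every selection }\gamma\}.$$
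We write $\underline P:=\underline P_{\mathcal S}$, so that $\underline P(f)=\inf_\gamma\underline P_1(T_\gamma f)$. In the setting of Zaffalon and Miranda this is the joint model of their Equation (13), and $\mathcal S$ is its closed cone.

We replace this construction by behavioural requirements. A belief cone $\mathcal J$ on $(Z,Y,W)$ is *admissible* if:

**(J1)** $\mathcal C\subseteq\mathcal J$.

**(J2)** $f\in\mathcal J$ whenever $T_\gamma f\ge0$ for every $\gamma$.

**(J3)** If $g$ is a gamble on $(Z,Y)$ and $\mathbb I_{\bar y}g\in\mathcal C$, then $\mathbb I_{\bar y}\mathbb I_{\bar w}g\in\mathcal J$ for all $\bar w\in\Gamma(\bar y)$.

**(J4)** $\mathcal J$ is $\bar Y$-conglomerable.

Let $\mathcal E$ be the intersection of all admissible cones.

### 7.2 Discussion of the Assumptions

Condition (J2) accepts $f$ when applying $P_3$ and then $\underline P_2$ gives a non-negative value at every $(z,y)$. It expresses the two process models and nothing more.

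Condition (J3) is epistemic irrelevance. A gamble that is acceptable given $\bar y$ stays acceptable when we also learn how $\bar y$ was reported.

Conditions (D1) and (J4) are void when $\bar{\mathcal Y}$ is finite. Part (c) below shows that (D1) cannot be omitted in general.

### 7.3 The Derivation

**Theorem 1 (Conservative inference on arbitrary spaces)** *Let $w\in\mathcal W$.*

*(a) For every gamble $g$ on $\mathcal Z\times\mathcal Y$,*
$$\underline P_{\mathcal S}(g|w)=\inf\big\{\underline P_1(g\,|\,A\times\{\hat w\}^*):\{\bar w\}_*\subseteq A\subseteq\{\bar w\}^*\big\}.$$

*(b) Assume (A3) and (D1). Then $\mathcal S$ is admissible, and every belief cone $\mathcal J$ with $\mathcal E\subseteq\mathcal J\subseteq\mathcal S$ satisfies*
$$\underline P_{\mathcal J}(g|w)=\underline R(g|w)\quad\text{for every gamble }g\text{ on }\mathcal Z\times\mathcal Y.$$

*(c) If $\mathcal C$ is closed, $\{w\}^*=\mathcal Y$ and (D1) fails, then $\underline P_{\mathcal S}(g|w)<\underline R(g|w)$ for some such $g$.*

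*Proof.* (a) We have
$$T_\gamma(\mathbb I_w(g-\mu))=\alpha_{\hat w}\,\mathbb I_{\gamma^{-1}(\bar w)\times\{\hat w\}^*}(g-\mu).\tag{3}$$
The sets $\gamma^{-1}(\bar w)$ are exactly the sets between $\{\bar w\}_*$ and $\{\bar w\}^*$. The formula follows from (1).

(b) The cone $\mathcal S$ satisfies (J1) and (J2) by definition. It satisfies (J3) because $T_\gamma(\mathbb I_{\bar y}\mathbb I_{\bar w}g)$ is $0$ or $\mathbb I_{\bar y}g$. It satisfies (J4) by (D1), because $T_\gamma(\mathbb I_{\bar y}f)=\mathbb I_{\bar y}T_\gamma f$.

By (A3), each $\bar y\in\{\bar w\}^*$ has a selection with $\gamma^{-1}(\bar w)=\{\bar y\}$. Equation (3) then gives $\underline P_{\mathcal J}(g|w)\le\underline P_{\mathcal S}(g|w)\le\underline R(g|w)$.

Conversely, let $\mu<\underline R(g|w)$ and $f:=\mathbb I_w(g-\mu)$. If $\bar y\notin\{\bar w\}^*$, then every $T_\gamma$ maps $\mathbb I_{\bar y}f$ to zero, so $\mathbb I_{\bar y}f\in\mathcal E$ by (J2). If $\bar y\in\{\bar w\}^*$, then $\mathbb I_{\bar y}\mathbb I_{\{\hat w\}^*}(g-\mu)\in\mathcal C$, and (J3) gives
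$$u:=\alpha_{\hat w}\mathbb I_{\bar y}\mathbb I_{\bar w}\mathbb I_{\{\hat w\}^*}(g-\mu)\in\mathcal E.$$
Every $T_\gamma$ maps $\mathbb I_{\bar y}f-u$ to zero, so again $\mathbb I_{\bar y}f\in\mathcal E$. Now (J4) yields $f\in\mathcal E\subseteq\mathcal J$.

(c) Choose $g\notin\mathcal C$ with $\mathbb I_{\bar y}g\in\mathcal C$ for all $\bar y$. Then $\underline R(g|w)\ge0$, whereas (a) with $A=\bar{\mathcal Y}$ gives $\underline P_{\mathcal S}(g|w)\le\underline P_1(g)<0$. □

Zaffalon and Miranda suggested that weakening strong independence would either preserve CIR or make it vacuous. Both outcomes occur, and so does a third. Replace $\bar Y$ by $V=Y$ or $V=(Z,Y)$ in (D1), (J3) and (J4). The cone $\mathcal S$ still satisfies the new conditions. The proof of (b), with selections that depend on $V$, shows that the least admissible cone now gives
$$\inf_v\underline P_1\big(g\,\big|\,\{V=v\}\cap\{w\}^*\big).$$
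For $V=(Z,Y)$ this is vacuous on the non-negligible points compatible with $w$. For $V=Y$ it is CUR.

### 7.4 Coherence

Coherence of CIR refers to the collection
$$\underline P,\quad\underline P_1,\quad\underline P_2(\bar W|\bar Y),\quad\underline P_2(\bar W|Z,Y),\quad P_3(\hat W|\hat Y),\quad P_3(\hat W|Z,Y,\bar W),\quad\underline R(\cdot|W).\tag{4}$$
The four process models are given by the formulas of Section 3.2, on the gambles that depend on the displayed variables.

**Theorem 2 (Exact limits of coherence)** *Fix the two processes and assume (A3). Let $\mathcal Z$ and $\mathcal C$ range over all target spaces and all domain beliefs that satisfy (D2) and are fully conglomerable on $\mathcal Y$.*

*(a) For all of them, $\underline P(f-\underline R(f|W))\ge-\delta$ whenever $0\le f\le1$.*

*(b) For some of them there is an event $E$, depending only on $(Z,\hat W)$, with*
$$\underline P(E)\ge\delta\qquad\text{and}\qquad\overline R(E|w)=0\ \text{ for every }w.$$

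*(c) The pair $\underline P,\underline R(\cdot|W)$ is coherent for all of them if and only if $\delta=0$.*

*(d) The whole collection (4) is coherent if $\hat{\mathcal W}$ is decomposable, or if $\delta=0$ and $\mathcal C$ is closed.*

*(e) If $\inf\alpha_{\hat w}>0$ and $\hat{\mathcal W}$ is not decomposable, then the pair in (c) is incoherent for some closed $\mathcal C$.*

In (b), the subject pays almost $\delta$ for a bet on $E$ and sells it back for almost nothing, whatever is observed. Parts (d) and (e) give a dichotomy for lower previsions updated by regular extension. With weights bounded away from zero, CIR is coherent for all such conglomerable beliefs exactly when $\hat{\mathcal W}$ is decomposable. The proof is in Appendix A.

### 7.5 Other Incompleteness Processes

In the finite setting of Section 6.2, fix $w$. Let $l_i(y_i)$ and $u_i(y_i)$ be the lower and upper probabilities of $w_i$ under $\mathcal K_i(y_i)$. Put $A_i^-:=\{l_i>0\}$ and $A_i^+:=\{u_i>0\}$, and assume $A_i^+\neq\emptyset$.

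We say that *$W$ cancels at $w$* if, for all finite $\mathcal Z$, all $\underline P_1$ that give $w$ positive upper probability, and all gambles $g$ on $\mathcal Z$, the posterior lower prevision of $g$ equals $\underline P_1(g|A)$ for some $A\subseteq\mathcal Y$. Conditioning is by regular extension, and $A$ may depend on $\underline P_1$ and $g$.

**Theorem 3 (Uniqueness)**

*(a) In the strong product, $W$ cancels at $w$ if and only if, for every $i$,*
$$u_i(y)=l_i(y')\quad\text{for all distinct }y\in A_i^+,\ y'\in A_i^-.\tag{5}$$
*The posterior is then $\min\{\underline P_1(g|A_1\times\dots\times A_k):A_i^-\subseteq A_i\subseteq A_i^+\}$.*

*(b) In the epistemic product, $W$ cancels at $w$ if and only if each $i$ satisfies one of the following: $l_i=0$ everywhere; $A_i^+$ is a singleton; or $l_i=u_i$ is constant on $A_i^+$. Let $J$ be the set of indices of the last kind, and $I$ its complement. The posterior is then CIR:*
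$$\min_{y_I\in\prod_{i\in I}A_i^+}\underline P_1\Big(g\,\Big|\,y_I,\prod_{j\in J}A_j^+\Big).\tag{6}$$

In (b), each component must behave at $w$ like an unknown process, a complete observation or a CAR process. The proof is in Appendix B.

## 8. Conclusions

CIR needs neither finite spaces nor strong independence. It applies to missing values of continuous variables, and under epistemic irrelevance it is the only rule that eliminates $W$ in the sense of Theorem 3. Its coherence on infinite spaces depends on how the CAR observations overlap, and the defect measures the worst failure exactly.

Some refinements are not covered. Within closed cones, we proved the necessity of $\delta=0$ only for weights bounded away from zero. We also treated $\underline P_1$ as a single assessment, whereas the finite coherence results of Zaffalon and Miranda include the local models from which it is built.

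## Appendix A. Coherence of the Rule

**Lemma 1** *Assume (A3), (D1) and (D2). If $\mathcal S$ is $W$-conglomerable, then (4) is coherent.*

*Proof.* Call the four process models *local* and the other three *global*. By Theorem 1, the global models are induced by $\mathcal S$ through (1). Their conditioning events are not negligible, by (D2) and (3).

Suppose that Definition 5 fails, and write $h=\sum_{j=1}^mG_j-G_0$ for the gamble in it. Then $\sup_Bh<0$ for every $B$ in $\mathcal H:=\{B_0\}\cup\bigcup_jS_j(f_j)$, and $h=0$ outside these sets.

We claim that $G_j-h/(2m)\in\mathcal S$ for each $j$. For a local model this holds because $T_\gamma G_j\ge0$ and $h\le0$. For a global model, $-h$ is bounded away from zero on each cell of the support, and $G_j=0$ on the other cells. So $\mathbb I_B(G_j-h/(2m))\in\mathcal S$ for every cell $B$, and conglomerability proves the claim.

Summing gives $G_0+h/2\in\mathcal S$. Hence
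$$\text{each }B\in\mathcal H\text{ has an }\eta>0\text{ with }G_0-\eta\mathbb I_B\in\mathcal S.\tag{7}$$
Take $B=B_0$. If model $j_0$ is global, (7) contradicts (1). If it is a version of $P_3$, then $T_\gamma G_0=0$ for all $\gamma$, so $B_0$ is negligible. If it is a version of $\underline P_2$, choose $\gamma$ to attain the infimum in $\underline P_2(f_0|B_0)$ within $\eta/2$. Then $T_\gamma(G_0-\eta\mathbb I_{B_0})\le-\frac\eta2\mathbb I_{B_0}$, and again $B_0$ is negligible.

It follows that $-G_0\in\mathcal S$, so (7) makes every $B\in\mathcal H$ negligible. Therefore the global gambles $f_j$ are zero, and $h$ involves only local models.

These models do not depend on $\mathcal C$. We may thus repeat the argument with $\mathcal C$ replaced by the cone of non-negative gambles. In its strong product, no nonempty event determined by $(Z,Y)$ is negligible. So $h$ involves only $P_3(\hat W|Z,Y,\bar W)$. But then $P_3(h|B_0)=0$, contradicting $\sup_{B_0}h<0$. □

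*Proof of Proposition 2.* Each $P$ in the envelope satisfies $P(g)=\sum_yP(\mathbb I_yg)$, which gives (D1). Each $Q=P\circ T_\gamma$ satisfies $\sum_wQ(w)=1$, and hence $Q(f)=\sum_wQ(\mathbb I_wf)$. Since $\mathcal S$ consists of the gambles on which all these $Q$ are non-negative, it is $W$-conglomerable. Apply Lemma 1. □

**Lemma 2** *Let $\mathcal C$ be fully conglomerable on $\mathcal Y$, and let $\mathbb I_wf\in\mathcal S$ for all $w$. Then $\mathbb I_{\hat W\in U}f\in\mathcal S$ for every decomposable $U$.*

*Proof.* Fix $\gamma$ and put $h_U:=T_\gamma(\mathbb I_{\hat W\in U}f)$. The restriction of $h_{\{\hat w\}}$ to the cell $\gamma^{-1}(\bar w)$ is $T_\gamma(\mathbb I_wf)\in\mathcal C$. Hence $h_{\{\hat w\}}\in\mathcal C$.

Consider the sets $U$ such that $h_{U'}\in\mathcal C$ for all $U'\subseteq U$. By additivity, this class contains the finite sets and is closed under finite unions. Since $h_U$ vanishes outside $U^*$, conglomerability makes it closed under unions of separated families. □

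**Lemma 3** *Let $(U_k)$ be decomposable sets. Suppose that, for each pair of adjacent observations, there is at most one $k$ such that $U_k$ contains exactly one of them. Then $\bigcup_kU_k$ is decomposable.*

*Proof.* Put $\phi(v):=\{k:v\in U_k\}$. Choose a root in each connected component of the adjacency graph. Along an edge, $\phi$ changes by at most one element. So $\phi(v)$ differs from its value at the root in finitely many elements; colour $v$ by the parity of their number. Adjacent observations of the same colour have the same $\phi$.

Restrict the graph to the elements of $\bigcup_kU_k$ of one colour. On each component, $\phi$ is constant and nonempty, so the component lies in some $U_k$ and is decomposable. The components form a separated family. Thus both colour classes are decomposable. □

*Proof of Theorem 2.* **(a)** Put $G:=f-\underline R(f|W)$, so that $G\ge-1$. Let $\epsilon>0$, let $U$ be decomposable, and put $s:=\sup_{\hat y}P_3(\hat{\mathcal W}\setminus U|\hat y)$. By Theorem 1 and Lemma 2, $\mathbb I_{\hat W\in U}(G+\epsilon)\in\mathcal S$. Also $s-\mathbb I_{\hat W\notin U}\in\mathcal S$. The sum of these gambles is at most $G+\epsilon+s$. Hence $\underline P(G)\ge-s-\epsilon$, which gives (a).

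**(b)** It suffices to construct a cone $\mathcal C_0$ on $\mathcal Z\times\hat{\mathcal Y}$. We then let $\mathcal C$ consist of the gambles whose section at each $\bar y$ lies in $\mathcal C_0$. Conglomerability and (D2) pass to $\mathcal C$. For gambles that do not involve $(\bar Y,\bar W)$, we have $\underline P(f)=\underline P_{\mathcal C_0}(T_\gamma f)$, and CIR conditions $\mathcal C_0$ on $\{\hat w\}^*$. In the constructions below we write $y$ for $\hat y$.

If $\delta=0$, take the non-negative gambles and $E=\emptyset$. Otherwise, let $V_1$ be the union of the decomposable components of the adjacency graph, and let $V_0$ be its complement. The set $V_1$ is decomposable. Let $\mathcal Z$ be the class of decomposable sets that include $V_1$, and put
$$E:=\{\hat W\notin Z\},\qquad q(z,y):=P_3(\hat{\mathcal W}\setminus z\,|\,y)=T_\gamma\mathbb I_E(z,y).$$
Let $\mathcal C_0$ consist of the non-negative gambles and the gambles $f$ of the following two types.

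1. For some nonempty decomposable $U\subseteq V_0$: whenever $z\supseteq U$ and $q(z,y)>0$, we have $f(z,y)\ge0$, strictly if $y\in U^*$.
2. For some decomposable $U$ and some $t\in[0,\delta)$: whenever $z\supseteq U$ and $q(z,y)>t$, we have $f(z,y)>0$.

Adding a non-negative gamble preserves either type. The sum of two typed gambles has the larger of their types, as one sees by taking the union of the sets $U$ and the larger $t$. So $\mathcal C_0$ is a convex cone.

*No nonempty event is negligible.* We show that every typed gamble is positive somewhere. Put $z:=U\cup V_1$. For type 2, the definition of $\delta$ provides $y$ with $q(z,y)>t$. For type 1, $U$ meets a non-decomposable component and cannot contain it. So some $\Gamma(y)$ meets both $U$ and its complement. Every such $\Gamma(y)$ lies in $V_0$, whence $q(z,y)>0$. Thus, for type 1,
$$\Gamma(y)\text{ meets }U\text{ and its complement}\ \Longrightarrow\ f(U\cup V_1,y)>0.\tag{8}$$

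*Conglomerability.* Let $(B_k)$ partition $\hat{\mathcal Y}$, and let $f_k:=\mathbb I_{B_k}f\in\mathcal C_0$ for all $k$. If some $f_k$ is of type 2, then so is $f$, because $f=f_k$ wherever $f_k\ne0$.

Otherwise let $U_k$ be the set attached to $f_k$, with $U_k:=\emptyset$ if $f_k\ge0$. Given two adjacent observations, fix a $y$ that can produce both. If $U_k$ contains exactly one of them, then $y\in B_k$ by (8). This happens for at most one $k$, so $U:=\bigcup_kU_k$ is decomposable by Lemma 3.

If $U$ is empty, then $f\ge0$. If not, let $z\supseteq U$ and $q(z,y)>0$. All $f_k(z,y)$ are non-negative, and one is positive if $y\in U^*$. So $f$ is of type 1.

*The loss.* For $t\in[0,\delta)$, the gamble $q-t$ is of type 2. Hence $\underline P(E)\ge\delta$. For $\epsilon>0$, the gamble $\mathbb I_{\{v\}^*}(\epsilon-\mathbb I_{v\notin Z})$ is non-negative if $v\in V_1$, and of type 1 with $U=\{v\}$ if $v\in V_0$. Hence $\overline R(E|w)=0$ for all $w$.

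**(c)** If $\delta>0$, the gamble $-\mathbb I_E$ from (b) violates (2). If $\delta=0$, part (a) gives the first condition of (2) after rescaling. The second holds because, for each $\epsilon>0$, the gamble $G(f|w)+\epsilon\mathbb I_w$ is in $\mathcal S$ and $G(f|w)-\epsilon\mathbb I_w$ is not.

**(d)** Let $\mathbb I_wf\in\mathcal S$ for all $w$. If $\hat{\mathcal W}$ is decomposable, Lemma 2 gives $f\in\mathcal S$. If $\delta=0$, then $T_\gamma f$ is a uniform limit of gambles $T_\gamma(\mathbb I_{\hat W\in U}f)\in\mathcal C$ with $U$ decomposable, so $f\in\mathcal S$ when $\mathcal C$ is closed. Apply Lemma 1.

**(e)** Let $a:=\inf\alpha_{\hat w}$ and $\mathcal Z:=\hat{\mathcal W}\cup\{*\}$. For $v\in\hat{\mathcal W}$ and $t>0$, put
$$c_v(f):=\inf_{y\in\{v\}^*}f(*,y),\qquad N_t(f):=\{v\in\hat{\mathcal W}:\inf_yf(v,y)<-t\}.$$
Let $\mathcal C_0$ consist of the gambles such that $f(*,\cdot)\ge0$, $f(v,y)\ge-\frac2ac_v(f)$ for all $v$ and $y$, and every $N_t(f)$ is decomposable.

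The functionals $c_v$ are superlinear and continuous, and $N_t(f+f')\subseteq N_{t/2}(f)\cup N_{t/2}(f')$. So $\mathcal C_0$ is a closed convex cone. It contains the non-negative gambles, and its only non-positive element is zero.

Let $f_k=\mathbb I_{B_k}f\in\mathcal C_0$ for a partition $(B_k)$ of $\hat{\mathcal Y}$. If $f_k(v,y)<0$, then $c_v(f_k)>0$, so $\{v\}^*\subseteq B_k$ and $c_v(f)=c_v(f_k)$. Thus $f$ inherits both inequalities, and $N_t(f)$ is the union of the separated family $(N_t(f_k))$. Hence $f\in\mathcal C_0$.

Let $E:=\{Z=\hat W\}$. Since $\mathbb I_{\{v\}^*}(\frac a2-\mathbb I_{Z=v})\in\mathcal C_0$, we have $\overline R(E|w)\le a/2$ for all $w$. For $\mu<a$ and small $t$, the set $N_t(\mu-T_\gamma\mathbb I_E)$ is all of $\hat{\mathcal W}$, so $\overline P(E)\ge a$. Therefore $\underline P(G(-\mathbb I_E|W))\le-a/2$, contradicting (2). □

*Proof of Proposition 3.* We again construct $\mathcal C_0$. Limits and the phrase "almost all" refer to a fixed free ultrafilter on $\mathbb N$. Write $f(m,n)$ for the value of $f$ at $Z=n$, $\hat Y=(m,n)$. Put $r_m(f):=\lim_nf(m,n)$ and $r(f):=\lim_mr_m(f)$. Let $f\in\mathcal C_0$ when there are numbers $\lambda_m\ge0$ such that, for all $m<n$,
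$$f(m,n)\ge\lambda_m-2\lambda_n,\qquad r_m(f)+2r(f)\ge\lambda_m.\tag{9}$$

This is a convex cone containing the non-negative gambles. It is closed, because $\lambda_m\le3\sup|f|$ allows us to take pointwise convergent subsequences of the $\lambda$'s. If $f\le0$, then (9) forces $\lambda=0$ and $f(m,n)=0$ for all $m<n$. So no fact is negligible.

Let $f_k=\mathbb I_{B_k}f$ satisfy (9) with $\lambda^k$, for an arbitrary partition $(B_k)$. For each $m$, at most one $k$ has $r_m(f_k)\neq0$, and then $r_m(f_k)=r_m(f)$. Likewise, at most one $k$ has $r(f_k)\ne0$. We may subtract that term and add it back at the end, so assume that all $r(f_k)$ vanish.

Then $\lambda^k_m\le r_m(f_k)$, so $\lambda_m:=\sum_k\lambda_m^k$ has at most one non-zero term. The sequence $\lambda$ satisfies the first inequality of (9) for $f$, and $\lambda_m\le r_m(f)$ whenever $\lambda_m>0$. In particular it is bounded. With $c:=\lim_m\lambda_m$, the first inequality gives $r_m(f)\ge\lambda_m-2c$.

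It remains to show that $r(f)\ge c$. If $c=0$, this follows from the last inequality. If $c>0$, then $\lambda_m>0$ for almost all $m$, and it follows from $\lambda_m\le r_m(f)$. So $f\in\mathcal C_0$.

Finally, $\mathbb I_{\{v\}^*}(1-3\mathbb I_{Z=v})$ satisfies (9) with $\lambda=\mathbb I_{\{v\}}$, and $T_\gamma\mathbb I_{Z=\hat W}-\frac12$ satisfies it with $\lambda=0$. These give the two bounds. □

## Appendix B. Processes for Which $W$ Cancels

*Proof of Theorem 3.* **Sufficiency in (a).** The likelihoods of $w_i$ are exactly the functions $\ell$ with $l_i\le\ell\le u_i$. We claim that they generate the same convex cone as the indicators $\mathbb I_A$ with $A_i^-\subseteq A\subseteq A_i^+$.

If $A_i^-=\emptyset$, both cones consist of the non-negative functions that vanish outside $A_i^+$. Otherwise fix $y'\in A_i^-$ and put $\alpha:=l_i(y')$. By (5), $u_i=\alpha$ on $A_i^+\setminus\{y'\}$. If $A_i^-$ has more than one element, (5) also gives $l_i=u_i=\alpha$ on $A_i^-$. So each $\alpha\mathbb I_A$ is a likelihood. Conversely, $\ell/\ell(y')$ equals $1$ on $A_i^-$, lies in $[0,1]$ and vanishes outside $A_i^+$. It is therefore a convex combination of the $\mathbb I_A$.

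In the strong product, $\mathbb I_w(g-\mu)$ has non-negative lower prevision exactly when $P\big((g-\mu)\prod_i\ell_i(Y_i)\big)\ge0$ for all $P\ge\underline P_1$ and all likelihoods $\ell_i$. By multilinearity we may replace the likelihoods by the indicators. This gives the formula.

**Sufficiency in (b).** The conditions imply (5). So the strong posterior, and hence the epistemic one, is at most (6).

Let $\mu$ be smaller than (6), and let $\underline Q$ be an independent product. For $y_I\in\prod_{i\in I}A_i^+$, conditions (Q1) and (Q2) give $\underline Q(\mathbb I_{y_I}\mathbb I_{w_J}(g-\mu))\ge0$. Applying (Q3) for each $i\in I$ gives $\underline Q(\mathbb I_{y_I}\mathbb I_w(g-\mu))\ge0$. For the other $y_I$, the event $(y_I,w)$ has upper probability zero by (Q2). Summing over $y_I$ shows that the posterior is at least $\mu$.

**Necessity of (5), for both products.** Fix $i$. We use domain beliefs under which each $Y_j$, $j\ne i$, is certain to take a fixed value in $A_j^+$. By (Q3), every independent product then satisfies
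$$\underline Q(\mathbb I_{w_i}(g-\mu))\ge0\ \Longrightarrow\ \underline Q(\mathbb I_w(g-\mu))\ge0.\tag{10}$$

Take distinct $y\in A_i^+$ and $y'\in A_i^-$, and let $g=Z\in\{0,1\}$. Define three distributions of $(Z,Y_i)$:

- $P^0$ is uniform on $\{0,1\}\times\{y,y'\}$;
- $P^1$ is concentrated on $(1,y)$;
- $P^2$ is uniform on $\{(0,y),(1,y')\}$.

For $\underline P_1=P^2$, both posteriors equal $l_i(y')/(l_i(y')+u_i(y))$. Indeed, (Q2) and (10) make this a lower bound, and the strong product attains it. This number lies in $(0,1)$, while conditioning $P^2$ on a set of facts gives $0$, $\frac12$ or $1$. Cancellation therefore forces (5).

**Necessity in (b).** Suppose that (5) holds but $i$ satisfies none of the three conditions. Then there are $y'\in A_i^-$ and $y\in A_i^+\setminus A_i^-$, with $\alpha:=l_i(y')=u_i(y)$. Let $\underline P_1$ be the lower envelope of $P^0,P^1,P^2$. Conditioning on $\{y\}$, $\{y'\}$ and $\{y,y'\}$ gives $Z$ the lower previsions $0$, $\frac12$ and $\frac12$. We show that the epistemic posterior lies in $(0,\frac13]$.

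Every $P\ge\underline P_1$ satisfies $P(1,y')\ge\frac12P(Z=0)$, because $P^0,P^1,P^2$ do. By (Q2), every $Q$ dominating an independent product has $Q(Z=1,w_i)\ge\frac\alpha2Q(Z=0,w_i)$. By (10), the posterior is at least $\alpha/(\alpha+2)$.

For the upper bound, define $Q^*$ with marginal $P^0$ as follows. The $W_j$, $j\ne i$, are drawn independently of everything else, from fixed permitted mass functions that give $w_j$ positive probability. At $(0,y)$ and $(1,y)$, draw $W_i$ from elements of $\mathcal K_i(y)$ that give $w_i$ probability $\alpha$ and $0$, respectively. At $y'$, use a single element of $\mathcal K_i(y')$ that gives $w_i$ probability $\alpha$. Then $Q^*(Z|w)=\frac13$.

It remains to check that the lower envelope of $Q^*$ and the strong product is an independent product. Only (Q3) for index $i$ at $y$ needs proof, since in the other cases the relevant conditional independence holds under $Q^*$.

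Suppose that $\mathbb I_yf$ has non-negative lower prevision. Let $\tilde f(z)$ be the average of $f$ at $(z,y)$ over the fixed laws of the $W_j$. Testing with $P^1$ and $P^2$ in the strong product gives $\tilde f(1)\ge0$ and $\tilde f(0)\ge0$. For each value $v$ of $W_i$, the number $Q^*(\mathbb I_y\mathbb I_vf)$ is a non-negative combination of these two. So (Q3) holds. □

**Remark 1** The same domain beliefs show that $\mathcal E\ne\mathcal S$ in general. Let an unknown IP choose freely between two observations $w,w'$ at both $y$ and $y'$, with trivial CAR part. The gamble $f:=(\mathbb I_{y'}+\mathbb I_y\mathbb I_w)(Z-\frac12)$ lies in $\mathcal S$. Let $Q$ have marginal $P^0$ and produce $w$ only at $(0,y)$, with certainty. By the argument just given, the closed cone of $Q$ is admissible. But $Q(f)=-\frac18$, so $f\notin\mathcal E$. ◇

## Appendix C. Continuous Data

*Proof of Proposition 1.* We give priority to larger slices, following the idea of dimensionally ordered measures (Rényi, 1956). Say that $f$ is *active* on a slice if it is not almost everywhere zero there. A slice is *maximal* for $f$ if $f$ is active on it and on no larger slice. For a density $p$, let $\mathcal C_p$ consist of the gambles with $\int_Ffp>0$ on every maximal slice $F$. This set contains the non-negative gambles and excludes $-1$.

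*Convexity.* Let $f,f'\in\mathcal C_p$, and let $F$ be maximal for $f+f'$. Among the finitely many slices containing $F$ on which $f$ or $f'$ is active, choose a maximal one, $F'$. On $F'$, each of the two gambles is null or has positive integral. So $\int_{F'}(f+f')p>0$, and hence $F'=F$.

*Conditionals.* A slice $F$ is null in every slice that it does not contain. So if $\int_Ffp\neq0$, then $F$ is the only maximal slice for $\mathbb I_Ff$. It follows that $\underline P_{\mathcal C_p}(g|F)=\int_Fgp/\int_Fp$.

*Conglomerability.* Let $r$ be a set of coordinates, and suppose that $\mathbb I_Bf\in\mathcal C_p$ for each cell $B$ of the partition by $Y_r$. Let $F$ be maximal for $f$, with fixed coordinates $s$. Each slice $F_u:=F\cap\{Y_{r\setminus s}=u\}$ lies in a single cell $B_u$.

A slice strictly larger than $F_u$ on which $\mathbb I_{B_u}f$ is active must lie in $B_u$. It therefore has the form $F'\cap\{Y_{r\setminus s}=u\}$ for a slice $F'\supsetneq F$. But $f$ is null on each of these finitely many $F'$. By Fubini's theorem, for almost every $u$ there is no such larger slice.

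So for almost every $u$, either $f$ is null on $F_u$ or $\int_{F_u}fp>0$. The second case has positive measure, as $f$ is active on $F$. Hence $\int_Ffp>0$. (If $r\subseteq s$, there is just one $u$.)

*Conclusion.* The cone $\mathcal C:=\bigcap_\theta\mathcal C_{p_\theta}$ has the required conditionals and is $Y_r$-conglomerable for every $r$. In particular, (D1) and (D2) hold.

Define $\mathcal S$ and (J2) with Borel selections, so that each $T_\gamma$ preserves universal measurability. The proofs of Theorem 1(b) and Lemma 1 need only selections that use a fixed pattern except at one point, and these are Borel.

For Borel $f$, the gamble $\underline R(f|W)$ is, on each pattern, a partial infimum of a Borel function. Such an infimum is lower semianalytic, and hence universally measurable (Bertsekas & Shreve, 1978, Proposition 7.47). The local models map Borel gambles to Borel gambles. Both proofs therefore apply.

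It remains to show that $\mathcal S$ is $W$-conglomerable. Let $\mathbb I_wf\in\mathcal S$ for all $w$. Fix $\gamma$ and a CAR pattern $r$, and let $f_r$ be the restriction of $f$ to that pattern. On a cell of the partition by $(\bar Y,\hat Y_r)$, the restriction of $T_\gamma f_r$ is zero or has the form $T_{\gamma'}(\mathbb I_wf)$, with $\gamma'^{-1}(\bar w)=\{\bar y\}$. It thus lies in $\mathcal C$, and conglomerability gives $T_\gamma f_r\in\mathcal C$. Summing over the finitely many patterns gives $f\in\mathcal S$. □
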